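\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\newtheorem{theorem}{THEOREM}[section]
\newtheorem{assumption}{ASSUMPTION}[section]
\newtheorem{lemma}{LEMMA}[section]
\newcommand{\E}{\mathsf{E}\,}
\newcommand{\Prob}{\operatorname{P}}
\newcommand{\N}{\mathrm{N}}
\newcommand{\Op}{\mathcal{O}_p}
\newcommand{\eps}{\varepsilon}
\newcommand{\bo}{\beta^{\circ}}

\begin{document}
\title{Oracle Efficiency in Large Vector Auto Regressions by One Projection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Weighted Lasso estimates are widely used to choose the variables and lags of a vector auto regression. The main theorem of Song and Bickel (2011) says that such an estimate finds the true model and is as efficient as an \textit{oracle}. We prove it by comparing the objective at the estimate with its value at two other points. The first comes from projecting the fit onto the relevant regressors, and the second is the oracle least squares estimate. The comparisons use Pythagoras' theorem and the triangle inequality. They need no preliminary rate of convergence, no Karush--Kuhn--Tucker conditions and no dual certificate. Second moments suffice, and the argument extends to more regressors than observations. We also give a self-contained proof of the Lasso risk bounds in the same article. Both printed statements need corrections, which we justify by counterexamples.

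\medskip
{\it Keywords}: Vector Auto Regression, Weighted Lasso, Oracle Property, Orthogonal Projection

{\it JEL classification}: C13, C32
\end{abstract}

\section{Introduction}\label{intro}
A forecaster with $J$ economic series and $P$ lags faces $JP$ candidate regressors in every equation. \cite{SB}, abbreviated SB below, choose among them by a Lasso whose weights distinguish a variable's own lags from the lags of the others. Their central result is an oracle property (SB Theorem 3.3). Suppose the weights are of smaller order than $T^{-1/2}$ on the relevant regressors and of larger order on the rest. Then the true model is selected with probability tending to one, and the estimate has the limit law of least squares in that model. They contrast this with risk bounds for the unweighted Lasso under temporal dependence (SB Theorem 3.1).

Earlier proofs of oracle properties fall broadly into two groups. The first group begins by locating the estimate in the full parameter space. \cite{FL}, \cite{WLT} and SB trap it in a small ball, while \cite{Zou}, following \cite{KF}, uses epi-convergence. For the adaptive Lasso, \cite{AS} get the rate more directly from a quadratic inequality. The rate is then inserted into first order conditions to produce exact zeros. The second group begins with the Karush--Kuhn--Tucker (KKT) system. \cite{ZY} and \cite{Wai} solve it on the true support and verify the signs and the remaining dual constraints. \cite{NR} carry this witness construction over to auto regressions; see \cite{KC} for high dimensional Gaussian vector auto regressions. A variant in \cite{GB} eliminates the relevant block of the KKT system by a Schur complement.

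The work closest to ours comes from sparse approximation. For noiseless basis pursuit, \cite{Tr04} rewrites a competing representation in terms of the correct columns and observes that its $\ell_1$ norm drops. We borrow this idea of exchanging columns. For the penalized problem, \citet[Lemma 6]{Tr06} confines the support under a condition on residual correlations of the same kind as ours, by perturbing a restricted minimizer described through subgradients. Our observation is that the exchange can be applied directly to the penalized estimate. Its cost in squared error involves only the residual of the oracle, so nothing has to be known about the estimate beforehand.

This simplifies the proof in three ways. \textit{First}, in contrast with the first group, exact zeros are obtained at the outset. The consistency lemma disappears, and so does the need to invert the full Gram matrix. \textit{Second}, in contrast with the second group, no penalized problem is solved or characterized. There are no subgradients, no signs to check and no uniqueness argument to pass from a witness to the estimate. \textit{Third}, the limit law is inherited from ordinary least squares without any expansion. The only limit theorems used are the two that least squares itself requires.

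Section \ref{model} sets up the model. Section \ref{properties} states the results and the corrections to the printed statements. Section \ref{application} lets $J$ and $P$ grow, and Section \ref{discussion} concludes. Complete proofs are in the appendix.

\section{The Model and Its Estimation}\label{model}
\subsection{The Model}
Let the $J$-dimensional series $Y_t$, $t\in\mathbb Z$, have mean zero and satisfy
\[
Y_t^\top=Y_{t-1}^\top B_1+\ldots+Y_{t-P}^\top B_P+U_t^\top .
\]
As in SB, the noise $U_t$ has mean zero and identity covariance, and is independent of $X_t=(Y_{t-1}^\top,\ldots,Y_{t-P}^\top)^\top$. We fix one equation, $y_t=X_t^\top\beta^*+\eps_t$, and stack $T$ observations as
\[
y=X\beta^*+\eps .
\]
Thus $T$ counts the observations left after the $P$ initial values. We assume:
\begin{itemize}
\item[C1] $\eps_t$ is independent of $\{X_u:u\leqslant t\}$;
\item[C2] $\{Y_t\}$ is strictly stationary and ergodic, with finite second moments.
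\end{itemize}
These are conditions A1 and A4 of SB, in the form in which they are used there. (A1 cannot refer to future regressors, since $\eps_t$ is a function of $X_t$ and $X_{t+1}$.) Their root condition A2 and fourth moment condition A3 will not be needed.

Put $\Sigma=\E X_tX_t^\top$. This matrix is positive definite. Indeed, if $v_p$ is the first nonzero lag block of $v$, then $v^\top X_t$ equals $v_p^\top U_{t-p}$ plus a linear function of $X_{t-p}$, so its variance is at least $|v_p|_2^2$.

We use two classical results. Averages of an integrable stationary ergodic sequence converge almost surely to its mean. A stationary ergodic martingale difference sequence $Z_t$ with finite covariance $\Gamma$ satisfies $T^{-1/2}\sum_{t=1}^TZ_t\stackrel{d}{\to}\N(0,\Gamma)$, by \cite{Bil} and the Cram\'er--Wold device. Under C1 and C2, $Z_t=X_t\eps_t$ is such a sequence for the filtration $\sigma(Y_u:u\leqslant t)$, with $\Gamma=\Sigma$. Hence, for fixed $J$ and $P$,
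\begin{equation}\label{limits}
G:=X^\top X/T\stackrel{p}{\to}\Sigma,\qquad
\sqrt T\,\xi\stackrel{d}{\to}\N(0,\Sigma),\quad\text{where }\xi:=X^\top\eps/T .
\end{equation}

\subsection{The Estimate and the Oracle}
On $\mathbb R^T$ we use the inner product $\langle f,g\rangle=f^\top g/T$ and its norm $\|\cdot\|$. Norms of coefficient vectors are written $|\cdot|_1$ and $|\cdot|_2$, and $x_k$ is the $k$th column of $X$. The ``no grouping'' estimate $\hat\beta$ of SB minimizes
\begin{equation}\label{objective}
Q(\beta)=\|y-X\beta\|^2+\pi(\beta),\qquad \pi(\beta)=\sum_{k=1}^{JP}w_k|\beta_k| .
\end{equation}
The weights $w_k\geqslant0$ list their $\lambda_i$ (others' lags) and $\gamma_p$ (own lags). Since $Q$ is convex, every local minimizer is a global one.

Let $S$ be the support of $\beta^*$ and $s=|S|$. Split $S$ into others' lags $S_1$ and own lags $S_2$, and define $\hat S_1,\hat S_2$ from $\hat\beta$ in the same way. Let $G_S$ and $\Sigma_0$ be the $S\times S$ blocks of $G$ and $\Sigma$, and set
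\[
a_T=\max_{k\in S}w_k,\qquad b_T=\min_{k\notin S}w_k .
\]
Finally, let $H$ be the orthogonal projection onto the span of $\{x_k:k\in S\}$. When $G_S$ is invertible, the \textit{oracle estimate} $\bo$ is the vector supported on $S$ with $X\bo=Hy$. Its residual is $r=(I-H)y$.

\section{Properties of the Estimates}\label{properties}
We treat the oracle property first and the risk bounds afterwards. The two parts are logically independent.

\subsection{Selection and Oracle Efficiency}
The penalty is handled entirely by the following deterministic lemma.

\begin{lemma}\label{projection}
Let $G_S$ be invertible, and let $\tau\geqslant0$ satisfy $\pi(z)\leqslant\tau\|Xz\|$ for all $z$ supported on $S$. If
\begin{equation}\label{condition}
w_k>2|\langle r,x_k\rangle|+\tau\|x_k\|\qquad\text{for all }k\notin S,
\end{equation}
then every minimizer $\hat\beta$ of $Q$ is supported on $S$, and $\|X(\hat\beta-\bo)\|\leqslant\tau$.
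\end{lemma}

To read \eqref{condition}, replace an irrelevant regressor $x_k$ in the fit by its projection $Hx_k$. Per unit of coefficient, this saves $w_k$ in penalty. It costs at most $2|\langle r,x_k\rangle|$ in squared error and $\tau\|x_k\|$ in new penalty on $S$. Under the hypotheses of the lemma $Q(\beta)\to\infty$ as $|\beta|_2\to\infty$, so a minimizer exists. We can now state the main theorem.

\begin{theorem}[Oracle Property]\label{oracle}
Let $J$ and $P$ be fixed and let C1 and C2 hold. Suppose that $a_T\sqrt T\to0$ and $b_T\sqrt T\to\infty$, in probability if the weights are random. Then any local minimizer $\hat\beta$ of \eqref{objective} satisfies $\sqrt T(\hat\beta-\bo)\stackrel{p}{\to}0$ and
\[
\Prob(\hat S_1=S_1,\ \hat S_2=S_2)\to1,\qquad
\sqrt T(\hat\beta_S-\beta^*_S)\stackrel{d}{\to}\N(0,\Sigma_0^{-1}).
\]
\end{theorem}

\textbf{Remark 3.1.1} This is SB Theorem 3.3 with one correction. SB print $\Sigma$ as a block diagonal matrix, omitting the covariances between own lags and others' lags. The two versions of $\Sigma_0$ agree when the relevant regressors of the two kinds are uncorrelated. In every other case Theorem \ref{oracle} shows that the printed limit is wrong. Such cases exist. With i.i.d.\ standard Gaussian noise, take
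\[
Y_{t1}=\tfrac12Y_{t-1,1}+\tfrac12Y_{t-1,2}+U_{t1},\qquad Y_{t2}=\tfrac12Y_{t-1,2}+U_{t2}.
\]
Both regressors are relevant in the first equation. We have $\E Y_{t2}^2=4/3$, and $g=\E Y_{t1}Y_{t2}$ solves $g=(g+4/3)/4$, so $g=4/9\neq0$.

\textbf{Remark 3.1.2} We do not use the two intermediate results of SB, but each also follows from one comparison. Let $\Delta=\hat\beta-\beta^*$. From $Q(\hat\beta)\leqslant Q(\beta^*)$ we get $\Delta^\top G\Delta\leqslant(2|\xi|_2+a_T\sqrt s)|\Delta|_2$, hence $|\Delta|_2=\Op(T^{-1/2}+a_T)$, which is SB Lemma 3.1. Next let $u$ and $v$ be the parts of $\hat\beta$ on and off $S$. From $Q(\hat\beta)\leqslant Q(u)$ we get $b_T|v|_1\leqslant2v^\top\{\xi-G(u-\beta^*)\}$. If $|\Delta|_2=\Op(T^{-1/2})$ and $b_T\sqrt T\to\infty$, this gives $\Prob(v=0)\to1$, which is SB Theorem 3.2.

\subsection{Risk Bounds under Dependence}
In this subsection $y=X\theta^*+\eps$, where $X=(x_{tp})$ is any $T\times P$ matrix, possibly random, and $G$ and $\xi$ are defined as before. This includes the AR($P$) and MA($P$) models. The Lasso $\hat\theta$ minimizes $\|y-X\theta\|^2+2\lambda|\theta|_1$. We write $M(\theta)$ for the number of nonzero entries of $\theta$, and $\phi_{\max}$ for the largest eigenvalue of $G$.

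Following \cite{Jan}, a \textit{proper fractional cover} for random variables indexed by $t=1,\ldots,T$ consists of index sets $\mathcal T_i$ and weights $\nu_i>0$. The variables within each $\mathcal T_i$ must be independent, and $\sum_{i:t\in\mathcal T_i}\nu_i\geqslant1$ for every $t$. Let $\chi$ be a number such that, for each $p$, the products $\eps_tx_{tp}$ have such a cover of total weight at most $\chi$. The least such $\chi$ is the dependence measure $\mathcal X^*(\mathcal T)$ of SB.

\begin{assumption}\label{bounded}
For constants $h_t>0$ with $\bar h^2:=T^{-1}\sum_th_t^2\leqslant C'$, the event that $|\eps_tx_{tp}|\leqslant h_t$ for all $t,p$ has probability at least $q>0$. The variables $V_{tp}$ obtained by clipping $\eps_tx_{tp}$ to $[-h_t,h_t]$ have mean zero.
\end{assumption}

\begin{assumption}\label{RE}
The diagonal entries of $G$ equal $1$ and $M(\theta^*)\leqslant s$. Moreover $\|X\Delta\|\geqslant\kappa|\Delta_R|_2$ whenever $|R|\leqslant s$ and $|\Delta_{R^c}|_1\leqslant3|\Delta_R|_1$.
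\end{assumption}
The last requirement is the restricted eigenvalue condition of \cite{BRT}. The number $\kappa$ may depend on $X$, and the bounds below are void when $\kappa=0$.

\begin{theorem}\label{risk}
Let Assumptions \ref{bounded} and \ref{RE} hold with $P\geqslant3$. Let $\delta>0$ and $\lambda=\{\chi C'(\log P)^{1+\delta}/T\}^{1/2}$, and suppose that
\begin{equation}\label{size}
C'(\log P)^{1+\delta}\geqslant8\bar h^2\log(2P^{1+\delta}/q).
\end{equation}
Then, with probability at least $q(1-P^{-\delta})$, every Lasso solution satisfies
\[
\|X(\hat\theta-\theta^*)\|^2\leqslant\frac{16s\lambda^2}{\kappa^2},\qquad
|\hat\theta-\theta^*|_1\leqslant\frac{16s\lambda}{\kappa^2},\qquad
M(\hat\theta)\leqslant\frac{64\phi_{\max}s}{\kappa^2}.
\]
If $\{V_{tp}\}_t$ is a martingale difference sequence for each $p$, the same holds for every $\chi\geqslant1$, with no cover required.
\end{theorem}

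Since $\phi_{\max}\geqslant1$, these bounds imply those of SB Theorem 3.1, which has $\phi_{\max}^2$ in the last one. (We disregard a stray ``$\leqslant16$'' in their second bound.) The martingale case covers AR and MA models with $q=1$ and centered innovations independent of the past. For those models the dependence factor can therefore be dropped.

We have added two hypotheses, namely \eqref{size} and the centering. For $q\geqslant1/2$, condition \eqref{size} follows from $C'(\log P)^\delta\geqslant8(3+\delta)\bar h^2$. It is thus automatic for fixed $\delta$ and large $P$, which is the regime of SB. It also holds for all $P\geqslant3$ and $\delta>0$ if the upper bound $C'$ is chosen to be at least $100\bar h^2$, because $(\log P)^\delta\geqslant1+0.09\delta$. The centering is implicit in SB's use of Janson's inequality. Neither hypothesis can simply be deleted.

\textbf{Remark 3.2.1} To see this for \eqref{size}, let the $\eps_t$ be independent fair signs, $x_{tp}=\eps_{t-p}$, $\theta^*=0$ and $s=1$. For each $p$ the products $\eps_tx_{tp}$ are independent signs, so we may take $\chi=q=h_t=C'=1$. Choose $\delta$ with $(\log P)^\delta=3/2$; then $P^{-\delta}\to0$ as $P\to\infty$. Let $K$ count the $p$ with $|\xi_p|>\lambda+T^{-1/2}$. Minimality in each coordinate gives $|\xi_p-(G\hat\theta)_p|\leqslant\lambda$, so the first bound would imply
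\[
K\leqslant T|G\hat\theta|_2^2\leqslant T\phi_{\max}\|X\hat\theta\|^2\leqslant24(\phi_{\max}/\kappa^2)\log P .
\]
Take the best $\kappa$ and let $T\to\infty$. By \eqref{limits} with $\Sigma=I$, we have $\phi_{\max}/\kappa^2\to1$, and $K$ tends in law to a binomial variable with mean $2P\Phi(-1-\sqrt{1.5\log P})=P^{1/4+o(1)}$. So for large $P$, and then large $T$, the bound fails with probability close to one.

\textbf{Remark 3.2.2} For the centering, take a fixed $\pm1$ design with $G=I$ and first column all ones, $\theta^*=0$ and $s=1$. Let the $\eps_t$ be i.i.d., equal to $1$ with probability $1-\eta$ and to $1-1/\eta$ otherwise. They have mean zero, but their clipped versions with $h_t=1$ do not when $\eta<1/2$. With probability $q=(1-\eta)^T$ all $\eps_t$ equal $1$. Then $\hat\theta_1=1-\lambda>16\lambda$ once $T$ is large, and $q$ is as close to one as we please for small $\eta$.

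\section{Application to Many Variables and Lags}\label{application}
SB are motivated by $J,P\to\infty$, but their oracle argument is one for fixed dimension; \cite{KC} read the article in the same way. In fact $b_T\sqrt T\to\infty$ is not enough when $J\to\infty$. For Gaussian white noise with $P=1$ and equal weights, $\hat\beta=0$ requires $b_T\geqslant2\max_k|\xi_k|$. Given $\eps$, the $J-1$ entries of $\xi$ belonging to the other series are i.i.d.\ $\N(0,\|\eps\|^2/T)$, so $b_T=(\log J)^{1/4}T^{-1/2}$ fails. Lemma \ref{projection}, however, holds for any number of columns, and it supplies a sufficient condition.

\begin{theorem}\label{growing}
Let $J$ and $P$ depend on $T$, with C1 and C2 holding for each $T$. Suppose that $\beta_S^*$ and the law of the process $(X_{t,S},\eps_t)$ do not depend on $T$. Put $\sigma_k^2=\E X_{tk}^2$. If the weights are nonrandom, $a_T\sqrt T\to0$ and
\begin{equation}\label{summable}
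\sum_{k\notin S}\frac{\sigma_k^2}{Tw_k^2}\to0,
\end{equation}
then the conclusions of Theorem \ref{oracle} hold.
\end{theorem}

For a fixed model, \eqref{summable} is exactly $b_T\sqrt T\to\infty$. It also shows what weighting over lags achieves. Fix the process, and give each irrelevant regressor at lag $p$ a weight of at least $\ell_Tp^\alpha$, where $\alpha>1/2$ and $\ell_T\sqrt T\to\infty$. Then \eqref{summable} holds however many lags are fitted, even if $JP\gg T$.

\cite{NR} use a similar second moment bound, with $P=\mathcal O(\log T)$ and an incoherence condition. They and \cite{KC} allow the true model to grow, which Theorem \ref{growing} does not.

\section{Concluding Remarks}\label{discussion}
The oracle property reduces to two comparisons of objective values and the limit theory of least squares. Temporal dependence enters only through the latter. Condition \eqref{condition} belongs to the known family of irrepresentable and correlation conditions, and our contribution is the direct proof. For Theorem \ref{risk} we claim no new technique. Its concentration step is the H\"older proof of Janson's inequality, as in \cite{PRW}, and its deterministic step is that of \cite{BRT} and \cite{LPTG}.

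As in SB, the separation of $a_T$ from $b_T$ is a hypothesis on the weights. Since Theorem \ref{oracle} admits random weights, it can be met without knowing $S$. For example, one may take the adaptive weights $w_k=T^{-3/4}/|\tilde\beta_k|$ of \cite{Zou}, where $\tilde\beta$ is the unrestricted least squares estimate.

\section{Appendix}\label{appendix}
\noindent\textbf{Proof of Lemma \ref{projection}}
Write $\hat\beta=u+v$, with $u$ supported on $S$ and $v$ off $S$. Let $\bar v$ be the vector supported on $S$ with $X\bar v=HXv$. We first compare $\hat\beta$ with $u+\bar v$. Their residuals have the same component in the range of $H$, so by Pythagoras' theorem
\[
\|y-X\hat\beta\|^2-\|y-X(u+\bar v)\|^2=\|r-(I-H)Xv\|^2-\|r\|^2\geqslant-2\langle r,Xv\rangle .
\]
Also $\pi(\hat\beta)=\pi(u)+\pi(v)$, while $\pi(u+\bar v)\leqslant\pi(u)+\tau\|HXv\|\leqslant\pi(u)+\tau\|Xv\|$. Hence
\begin{align*}
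0\geqslant Q(\hat\beta)-Q(u+\bar v)&\geqslant\pi(v)-2\langle r,Xv\rangle-\tau\|Xv\|\\
&\geqslant\sum_{k\notin S}|v_k|\big(w_k-2|\langle r,x_k\rangle|-\tau\|x_k\|\big),
\end{align*}
and \eqref{condition} forces $v=0$.

We next compare $\hat\beta$ with $\bo$. Now $z=\hat\beta-\bo$ is supported on $S$, so $Xz$ is orthogonal to $r$, and
\[
0\geqslant Q(\hat\beta)-Q(\bo)\geqslant\|Xz\|^2-\pi(z)\geqslant\|Xz\|^2-\tau\|Xz\| .
\]
Thus $\|Xz\|\leqslant\tau$. \hfill$\square$

\bigskip
\noindent\textbf{Proof of Theorem \ref{oracle}}
By \eqref{limits}, the smallest eigenvalue $\phi$ of $G_S$ has a positive limit in probability, and on the event $\phi>0$
\begin{equation}\label{ols}
\sqrt T(\bo_S-\beta_S^*)=G_S^{-1}\sqrt T\,\xi_S\stackrel{d}{\to}\N(0,\Sigma_0^{-1}).
\end{equation}
For $z$ supported on $S$ we have $\pi(z)\leqslant a_T\sqrt s\,|z|_2$ and $|z|_2\leqslant\|Xz\|/\sqrt\phi$. We may therefore take $\tau=a_T\sqrt{s/\phi}=o_p(T^{-1/2})$. (If $S$ is empty, take $H=0$, $\bo=0$ and $\tau=0$.) Moreover $\|x_k\|^2=G_{kk}=\Op(1)$ and
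\[
\langle r,x_k\rangle=\xi_k-\{G(\bo-\beta^*)\}_k=\Op(T^{-1/2}).
\]
Since $b_T\sqrt T\to\infty$, condition \eqref{condition} holds with probability tending to one. On that event Lemma \ref{projection} gives $\hat\beta_{S^c}=0$ and $|\hat\beta-\bo|_2\leqslant\tau/\sqrt\phi=o_p(T^{-1/2})$. So $\hat\beta_S$ shares the limit law \eqref{ols}. In particular $\hat\beta_k\stackrel{p}{\to}\beta_k^*\neq0$ for each $k\in S$, and the support of $\hat\beta$ equals $S$ with probability tending to one. \hfill$\square$

\bigskip
\noindent\textbf{Proof of Theorem \ref{risk}}
Fix $p$ and write $V_t=V_{tp}$. Since $V_t$ is centered and $|V_t|\leqslant h_t$, convexity gives Hoeffding's bound $\E e^{uV_t}\leqslant\cosh(uh_t)\leqslant e^{u^2h_t^2/2}$ for all real $u$. Take a proper fractional cover of total weight $W\leqslant\chi$, and put $n_t=\sum_{i:t\in\mathcal T_i}\nu_i\geqslant1$. Then $\sum_tV_t=\sum_i\nu_i\sum_{t\in\mathcal T_i}V_t/n_t$. H\"older's inequality with exponents $W/\nu_i$, and independence within each $\mathcal T_i$, yield
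\[
\E e^{u\sum_tV_t}\leqslant\prod_i\prod_{t\in\mathcal T_i}\big(\E e^{uWV_t/n_t}\big)^{\nu_i/W}
\leqslant\exp\Big(\frac{u^2W}{2}\sum_t\frac{h_t^2}{n_t}\Big)\leqslant e^{u^2\chi T\bar h^2/2}.
\]
In the martingale case the same final bound holds for every $\chi\geqslant1$, by applying Hoeffding's bound conditionally one term at a time, as in \cite{Azu}. Markov's inequality with $u=\pm\lambda/(2\chi\bar h^2)$ and \eqref{size} give
\[
\Prob\Big(\Big|\sum_tV_t\Big|>\frac{T\lambda}{2}\Big)\leqslant2\exp\Big(-\frac{T\lambda^2}{8\chi\bar h^2}\Big)\leqslant qP^{-1-\delta}.
\]
With probability at least $q$ nothing is clipped. By a union bound, $\max_p|\xi_p|\leqslant\lambda/2$ with probability at least $q-qP^{-\delta}$. We work on this event.

Let $\Delta=\hat\theta-\theta^*$ and let $R$ be the support of $\theta^*$. Comparing the objective at $\hat\theta$ and at $\theta^*$ gives $\|X\Delta\|^2\leqslant2\xi^\top\Delta+2\lambda(|\Delta_R|_1-|\Delta_{R^c}|_1)$, so
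\[
\|X\Delta\|^2+\lambda|\Delta|_1\leqslant4\lambda|\Delta_R|_1 .
\]
Thus $|\Delta_{R^c}|_1\leqslant3|\Delta_R|_1$, and by Assumption \ref{RE} the right side is at most $4\lambda\sqrt s\,\|X\Delta\|/\kappa$. This gives $\|X\Delta\|\leqslant4\lambda\sqrt s/\kappa$, and then $|\Delta|_1\leqslant16s\lambda/\kappa^2$. Finally, if $\hat\theta_p\neq0$, differentiating in $\theta_p$ gives $|\xi_p-(G\Delta)_p|=\lambda$, so $|(G\Delta)_p|\geqslant\lambda/2$. Hence $M(\hat\theta)\lambda^2/4\leqslant|G\Delta|_2^2\leqslant\phi_{\max}\|X\Delta\|^2$, which yields the last bound. \hfill$\square$

\bigskip
\noindent\textbf{Proof of Theorem \ref{growing}}
The statements about $\phi$, $\bo$ and $\tau$ in the proof of Theorem \ref{oracle} involve only the columns in $S$, so they remain true. It suffices to check \eqref{condition}. Since $r=\eps-X(\bo-\beta^*)$, its right side is at most $2|\xi_k|+\rho\|x_k\|$, where
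\[
\rho=\tau+2\|X(\bo-\beta^*)\|=\Op(T^{-1/2})
\]
does not depend on $k$. Martingale differences are orthogonal, so $\E\xi_k^2=\sigma_k^2/T$. Also $\E\|x_k\|^2=\sigma_k^2$. Therefore
\[
\E\max_{k\notin S}\frac{\xi_k^2+\|x_k\|^2/T}{w_k^2}\leqslant2\sum_{k\notin S}\frac{\sigma_k^2}{Tw_k^2}\to0 .
\]
It follows that $\max_{k\notin S}(2|\xi_k|+\rho\|x_k\|)/w_k\stackrel{p}{\to}0$, so \eqref{condition} holds with probability tending to one. \hfill$\square$

\end{document}
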